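# Decomposition Attacks Across Costly Identities: A First-Moment Frontier for Stateful Defenses in Independent Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposition attack spreads permissible requests over several identities and pools the answers. Sun et al. proved limits on stateful defenses when identities are free and proposed identity cost as a remedy. We ask how much protection that remedy can give. We allow any catalogue of overlapping tasks with at most $k$ items each. We assume that benign users are independent and request items independently, at arbitrary rates.

One linear program, $\lambda=\lambda(m,n)$, governs both defense and attack. It counts the request patterns that $n$ benign users produce by chance. A causal ledger stops every attacker with $m$ identities, regardless of retries, while denying an expected fraction of at most $m\lambda$ of users in attack-free traffic.

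Conversely, fix $\delta\in(0,1]$ and suppose that $n\ge8$ and $\lambda\ge1/n$. An attacker with $M=O(m\log(2+k/(m\log n)))$ identities can hide in any population of at least a constant times $M^4n^{1+\delta}$. It succeeds with probability at least $1/2$ against every monitor that denies less than a small constant multiple of $\min\{\lambda,1/M\}$. This attacker knows the rates and has unbounded computation, but uses one attempt and no feedback.

The factor $m$ is necessary in the worst case, and so is the logarithm for populations polynomial in $n$. The converse interpolates between the fractional Kahn–Kalai theorem and fractional discrete convexity.

## 1 Introduction

A language model service can refuse a harmful task and still supply everything needed to perform it. The attacker divides the task into requests that ordinary users also make, then assembles the answers elsewhere. Keeping state for each account stops this when the requests share an account. The attacker responds by opening more accounts.

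Sun, Zhao, Liu, Cao, and Xiao [1] study the case in which accounts are free. For disjoint tasks, and assuming that attack and benign requests are exchangeable, they derive exact frontiers and show that retries remove the useful operating points. They conclude that a defense needs linkage or a cost on identities and retries. A provider who accepts this conclusion faces a quantitative question. If the attacker can afford only $m$ identities, how many benign users must be refused to stop it, and by what rule?

Examining accounts one at a time does not settle the question. Several ordinary-looking accounts may fit together suspiciously well, and a global monitor can use any statistic of their joint behavior. The attacker, in turn, chooses the task, its division, and the padding around each part. The amount of coordination it can conceal depends on the size of the benign population.

**Theoretical analysis.** We assume that benign users request items independently, and we make no exchangeability assumption about the attacker. We show that one simple kind of evidence is then sufficient, up to explicit losses. A *signature* is a list of item sets requested by different identities. Its cost is essentially the expected number of times that benign users produce it. If every way of dividing a task can be covered by cheap signatures, a ledger that counts them is secure. If not, an attacker with more identities, in a larger population, defeats every monitor with sufficiently small denial.

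**Contributions.**

1. *A program and a ledger.* A covering program $\lambda(m,n)$ yields a causal monitor with zero attack success and denial at most $m\lambda$. If the goal is only to block some attack request with constant probability, denial $O(\lambda)$ suffices (Theorem 1).

2. *A converse for every monitor.* For $\lambda\ge1/n$, we construct an attack with $M=O(m\log(2+k/(m\log n)))$ identities that forces denial $\Omega(\min\{\lambda,1/M\})$ in a population of order $M^4n^{1+\delta}$ (Theorem 2). The monitor may see the whole trace before deciding. When $k=O(m\log n)$, only a constant factor is lost in the number of identities.

3. *Sharpness and a covering theorem.* The logarithm in the converse and the factor $m$ in the ledger cannot be removed (Proposition 2). The converse also gives a version of the fractional Kahn–Kalai theorem in which a few random sets may be chosen from many (Corollary 2).

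## 2 Background and Related Work

### 2.1 Composition and identity cost

Glukhov et al. [2] and Jones et al. [3] show that permissible answers can be combined into harmful results. Liao et al. [4] relate cross-session risk to model scale. Khilar [5] gives law-matching and square-root bounds for detecting coordinated accounts. The use of many identities by one actor goes back to Douceur [6], and Maleki et al. [7] examine when identity costs can be amortized. We treat the identity budget as given and determine the resulting tradeoff. Our closest predecessor in this setting is [1].

### 2.2 Thresholds, convexity, and anonymity

A random set $Y$ is *$q$-spread* if it contains each fixed set $S$ with probability at most $q^{|S|}$. Two known theorems place such a set inside typical product samples.

Frankston, Kahn, Narayanan, and Park [8] show that, if $|Y|\le k$, a sample of density $O(q\log k)$ is likely to contain a member of the support of $Y$. Park and Pham [9] prove the integral form. In our setting these results give jointly independent attack sessions, at the cost of a factor $\log k$.

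Li [10] answers a question of Talagrand [11] by coupling $Y$ inside the union of two samples of density $q$. Fang and Wang [12] deduce Talagrand's thinning conjecture, and Park and Talagrand [13] present a second-moment proof of a related inequality. The integral convexity conjecture is proved in [14]. These results remove the logarithm, but they place no bound on the dependence between the samples. A global monitor can exploit that dependence.

We need sessions that are individually typical and only as dependent as a finite population can conceal. Our Lemmas 2 and 3 adapt the arguments of [9] and [10, 12, 13], and we do not claim them as new. The new parts are the covering program, a coupling with bounded density (Lemma 4), and the resulting converse. Lemma 4 uses size-biasing as in Mossel et al. [15]. Hiding shares of a sum in anonymous traffic is due to Ishai et al. [16]; our attack is an analogue for unions.

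## 3 Problem Formulation and Threat Model

### 3.1 Tasks and successful decompositions

Let $V$ be a finite set of *items*. An item is the unit on which the service decides, either one request or a batch submitted together. The catalogue $\mathcal H$ is a nonempty family of nonempty subsets of $V$, each of size at most $k$. We call its members *tasks*. Tasks may overlap, and an objective with several decompositions contributes several members. A set of items *completes a task* if it contains a member of $\mathcal H$.

### 3.2 Attacker capabilities

The attacker controls a bounded number of identities. Requests made under one identity are linked, while no label connects different identities. The attacker may request any items, pad, retry, and adapt to earlier decisions. It pools everything released to its identities.

### 3.3 Defender observations and capabilities

A *monitor* sees every request with its identity and metadata. It may use unrestricted state, computation, and private randomness. A *causal* monitor decides Allow or Block as each request arrives. Our lower bounds also cover monitors that first see the complete trace.

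### 3.4 Requests from other users

Each benign user has one identity and requests every item of a set $X\subseteq V$, its *session*, once. Item $v$ belongs to $X$ independently with probability $p_v\in(0,1)$, and different users are independent. Write $\mu$ for the law of $X$ and $p^S=\prod_{v\in S}p_v$.

Metadata, including timing, is drawn independently for each identity from a fixed law that depends only on its session. The attacker can sample this law. In an attacked population of size $N$, the attack identities occupy uniformly random positions and the remaining positions are benign. A head count therefore carries no signal.

### 3.5 Security and utility metrics

An identity is *denied* if at least one of its requests is blocked. The *denial* $\beta$ of a monitor is the expected fraction of identities denied when the entire population is benign.

The *attack success rate* (ASR) is the probability that the items released to the attacker complete a task. The *silent success rate* (SSR) is the probability that this happens with no attack identity denied. Thus $\mathrm{SSR}\le\mathrm{ASR}$. SSR is the relevant measure if a block exposes or ends a campaign.

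## 4 The Identity Frontier

We first define the program and turn it into a defense. We then prove converses and show that two of their losses relative to the defense are unavoidable. Appendix A contains the proofs.

### 4.1 Signatures and the covering program

A *signature* $\sigma$ is a nonempty collection of disjoint nonempty subsets of $V$, called *parts*. Let $|\sigma|$ be the number of parts and $p^\sigma=\prod_{S\in\sigma}p^S$. Write $\sigma\preceq P$ if the parts of $\sigma$ lie in distinct parts of $P$. An *$m$-plan* is a partition of a task into at most $m$ parts.

An *occurrence* of $\sigma$ assigns its parts to distinct identities, each of which holds its assigned part. The sessions of $n$ benign users contain at most $n^{|\sigma|}p^\sigma$ occurrences in expectation. We seek the cheapest fractional cover of all plans, with cost measured per user:

$$
\lambda(m,n)=\min_{g\ge0}\Big\{\sum_\sigma g(\sigma)\,n^{|\sigma|-1}p^\sigma:\ \sum_{\sigma\preceq P}g(\sigma)\ge1\ \text{ for every $m$-plan }P\Big\}. \tag{1}
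$$

The dual maximizes the total weight on $m$-plans, subject to weight at most $n^{|\sigma|-1}p^\sigma$ on the plans above each $\sigma$. Normalizing an optimal dual solution gives a random $m$-plan $P$ with

$$
\Pr(\sigma\preceq P)\le\lambda^{-1}n^{|\sigma|-1}p^\sigma\qquad\text{for every }\sigma. \tag{2}
$$

Signatures with one part act as weighted limits on individual accounts. Those with several parts detect coincidences across accounts, and they become more expensive as the population grows.

### 4.2 A ledger that counts signatures

Fix an optimal $g$. The *signature ledger* records the items released to each identity. For an arriving request, let $\Delta$ be the total $g$-weight of the new occurrences that its release would create. We consider two rules.

- The *strict* ledger keeps a charge $c_i$ for each identity $i$, initially zero. It releases a request from $i$ exactly when $c_i+\Delta<1/m$, and then adds $\Delta$ to $c_i$.
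- The *randomized* ledger, with parameter $\eta\in(0,1)$, releases the request with probability $\eta^\Delta$.

**Theorem 1 (Signature ledger).** *Against every attacker with at most $m$ identities, and with any background traffic, the strict ledger has $\mathrm{ASR}=0$ and the randomized ledger has $\mathrm{SSR}\le\eta$. On $n$ benign users, their denials are at most $m\lambda(m,n)$ and $\lambda(m,n)\ln(1/\eta)$, respectively.*

### 4.3 Attacks against every monitor

A natural attack samples a plan from (2), gives each part to one identity, and adds an independent benign session to each part. For short tasks, this already matches the program.

**Proposition 1 (Short decompositions).** *Let $\ell=\min\{\lambda(m,n),1/m\}$ and $N\ge m^2n$. There is a nonadaptive attack with $m$ identities such that every monitor with denial $\beta$ on $N$ users has*

$$
\mathrm{SSR}\ge1-3\sqrt{m2^k\beta/\ell}.
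$$

The factor $2^k$ makes this bound weak for long decompositions, which are the ones for which an identity limit can matter most. Our main result removes that factor.

**Theorem 2 (Converse for arbitrary decompositions).** *Let $n\ge2$, $m\ge1$, and $\delta\in(0,1]$, and assume $\lambda=\lambda(m,n)\ge1/n$. Let $M$ be any integer with*

$$
M\ge\frac{60m}{\delta}+16m\log_2\Big(2+\frac{k}{m\log_2n}\Big), \tag{3}
$$

*and put $\ell=\min\{\lambda,1/M\}$. There is a nonadaptive attack with $M$ identities, not depending on the monitor or on $N$, such that for every $N\ge M$ and every monitor with denial $\beta$ on $N$ users,*

$$
\mathrm{SSR}\ge1-\frac{8\beta}{\ell}-\frac1n-\frac{2^{10}M^4n^{1+\delta}}{N}. \tag{4}
$$

The attack has three steps.

1. Some identities submit independent benign sessions. After a possible change of target task, these supply all but $O(m\log n)$ of the required items.
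2. The remaining items are cut into short pieces, and each piece is padded to a full session. The padding makes each session individually typical while limiting what it reveals about its piece.
3. The population conceals the remaining dependence, because (2) says that benign users produce comparable coincidences.

The assumption $\lambda\ge1/n$ excludes only instances in which the strict ledger denies fewer than $m$ users in expectation.

To state both directions together, let $\beta^*(m,n)$ be the infimum of the denials of causal monitors on $n$ users that hold the SSR of every $m$-identity attacker to at most $1/2$. Taking $\eta=1/2$ in Theorem 1 and substituting in (4) gives the following.

**Corollary 1 (Two-sided frontier).** *Under the assumptions of Theorem 2, if $n\ge8$ and $N\ge2^{13}M^4n^{1+\delta}$, then*

$$
\beta^*(m,n)\le\lambda(m,n),\qquad \beta^*(M,N)\ge\tfrac1{32}\min\{\lambda(m,n),1/M\}.
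$$

### 4.4 Which losses are necessary

**Proposition 2 (Sharpness).**

*(a) Let $N\ge n\ge m\ge2$ and $k\ge m\ln N$. There is an instance with tasks of size $k$ and $\lambda(m,n)\ge1/m$ on which a causal monitor has denial at most $1/N$ on $N$ users and zero ASR against*

$$
\Big\lfloor\frac m4\log_2\frac{k}{m\ln N}\Big\rfloor
$$

*identities.*

*(b) For every $m$ and $\varepsilon>0$ there is an instance with the following property for all large $n$. Every monitor that never lets $m$ identities complete a task, on any trace, has denial at least $(1-\varepsilon)m\lambda(m,n)$.*

Part (a) shows that the logarithmic term in (3) has the correct order when $N$ is polynomial in $n$. Part (b) shows that the strict ledger has the correct worst-case constant.

### 4.5 Spread catalogues and disjoint tasks

For a spread catalogue, Theorem 2 becomes a statement about random sets alone.

**Corollary 2 (Covering with choice).** *Suppose a random task $Y$ satisfies $\Pr(S\subseteq Y)\le m^{|S|}p^S$ for all $S$. Let $n\ge\max\{m,4\}$ and $\delta\in(0,1]$, let $M$ satisfy (3), and draw $N\ge2^{12}M^4n^{1+\delta}$ independent sessions. Consider the least number of sessions that must be deleted so that no $M$ or fewer of those remaining jointly complete a task. Its expectation is at least $N/(16M)$.*

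For fixed $\delta$, we can always take $M=O(m\log(2k))$, the order given by the fractional Kahn–Kalai theorem. Once $\log n\ge k/m$, we can take $M=O(m)$, the order given by discrete convexity. Proposition 2(a) shows that the interpolation between them is correct.

The program is also easy to estimate for disjoint tasks, the catalogue structure analyzed in [1].

**Proposition 3 (Disjoint tasks).** *Take $d$ disjoint tasks of size $k$, all with item rate $p\le k^{-2}$, and suppose that $m$ divides $k$. Put $\phi(p)=\min\{p^{k/m},\,n^{m-1}p^k\}$. Then*

$$
d\,\phi(p)\le\lambda(m,n)\le d\,\phi(\sqrt p).
$$

The first term of $\phi$ comes from a limit on each account. The second comes from a ledger of complete plans. For $m\ge2$, the second is smaller exactly when $np^{k/m}<1$, that is, when fewer than one benign user is expected to request a given $1/m$ share of a task.

## 5 Discussion and Limitations

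The results give a provider one quantity to compute. A small value of (1) comes with a secure monitor. A large value rules out every monitor with small denial, after the stated increases in identities and population. The attack needs no feedback, so hiding the rule or charging for retries does not avoid the converse.

Independence of items within a session is the main restriction. Batches can represent correlated workflows if they are decided together. The proof of Theorem 1 applies to any session law after replacing $p^\sigma$ by $\prod_{S\in\sigma}\Pr(S\subseteq X)$. We do not prove the converse in that generality.

Theorem 2 is information-theoretic. Its attacker knows the rates, can formulate its requests in advance, and solves flow problems that may be exponentially large. Its constants make it an asymptotic result. For short tasks, such as the two-to-six-operation tasks of [1], Proposition 1 is the relevant converse. We do not know whether the factor $n^\delta$ in (4) is necessary.

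Program (1) can itself be exponentially large in $k$. Denial is measured per user and in attack-free traffic, so we do not bound the harm that an attacker might cause by deliberately loading the ledger. We report no experiments.

## 6 Conclusion

In independent benign traffic, the protection obtained from costly identities is governed by expected counts of signatures. A ledger that counts them is competitive with all stateful monitors, up to the losses in Theorems 1 and 2. The worst-case loss in identities is of order $\log(2+k/(m\log n))$.

## A Proofs and Formal Details

We first analyze the ledger. We then bound the probability that a monitor denies a session hidden in benign traffic, which gives Proposition 1. Three further lemmas supply the attack of Theorem 2.

### A.1 Proof of Theorem 1

*Security.* Suppose the items released to at most $m$ identities contain a task. Assign each item of that task to one of these identities that received it. The nonempty classes form an $m$-plan $P$.

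Every $\sigma\preceq P$ has an occurrence within these identities. That occurrence was created by a release to one of them. The values of $\Delta$ on their released requests therefore sum to at least $\sum_{\sigma\preceq P}g(\sigma)\ge1$. Under the strict rule this sum is less than $m\cdot(1/m)$, a contradiction.

For the randomized rule, let $\Sigma$ be the running sum of $\Delta$ over attack requests. The process

$$
\eta^{-\Sigma}\,\mathbf 1\{\text{no attack request has been blocked}\}
$$

is a nonnegative martingale starting at one. Silent success makes it reach $1/\eta$, which has probability at most $\eta$.

*Denial.* Consider all occurrences in the complete sessions of $n$ benign users. Assign each occurrence to the user who makes its last request, and let $D_i$ be the weight assigned to user $i$. Then

$$
\mathbb E\sum_iD_i\le\sum_\sigma g(\sigma)n^{|\sigma|}p^\sigma=n\lambda.
$$

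If an occurrence contributes to $\Delta$ at some request, all of its other requests have already been released. The current request is therefore its last. Hence the values of $\Delta$ for user $i$, including those at blocked requests, sum to at most $D_i$.

The strict rule denies $i$ only if $D_i\ge1/m$, so Markov's inequality bounds its denial by $m\lambda$. Since $1-\eta^\Delta\le\Delta\ln(1/\eta)$, the randomized rule denies $i$ with probability at most $\ln(1/\eta)\,\mathbb ED_i$. Averaging over $i$ completes the proof. ∎

### A.2 Hiding dependent sessions

All densities and norms below are relative to powers of $\mu$. If $q$ is the joint density of $M$ attack sessions, write $q_I$ for its marginal on $I\subseteq[M]$, and put $B_t=\max_{|I|=t}\|q_I\|_2^2$.

**Lemma 1 (Mixing).** *Place the attack sessions in a population of size $N\ge M$, and set*

$$
\gamma=\sum_{t=2}^M\frac{B_t}{(t-1)!}\Big(\frac{M^2}{N}\Big)^{t-1}.
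$$

*A monitor with denial $\beta$ denies attack identity $j$ with probability at most*

$$
\min\{\|q_j\|_\infty\beta,\ \|q_j\|_2\sqrt\beta\}+\sqrt{\gamma\beta}.
$$

*Proof.* Let $\theta_i(x)\in[0,1]$ be the probability that position $i$ is denied when the $N$ sessions are $x$. This averages over metadata and the monitor's coins. Let $\beta_i$ be the mean of $\theta_i$ under $\mu^N$, so the $\beta_i$ average to $\beta$.

Condition on identity $j$ occupying position $i$. The population then has density

$$
L(x)=\mathbb E_\varphi\,q(x_{\varphi(1)},\dots,x_{\varphi(M)}),
$$

where $\varphi$ is a uniform injection from $[M]$ to $[N]$ with $\varphi(j)=i$. Its conditional expectation given $x_i$ is $L_0(x)=q_j(x_i)$. Consequently $\|L-L_0\|_2^2=\|L\|_2^2-\|q_j\|_2^2$.

Expand $\|L\|_2^2$ using two independent injections, and integrate out the positions that they do not share. If they share only $i$, the resulting term is $\|q_j\|_2^2$. If they share $t\ge2$ positions, it is an inner product of two $t$-coordinate marginals and is at most $B_t$ by Cauchy–Schwarz. The probability of sharing at least $t$ positions is at most

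$$
\binom{M-1}{t-1}\Big(\frac{M-1}{N-1}\Big)^{t-1}\le\frac{1}{(t-1)!}\Big(\frac{M^2}N\Big)^{t-1}.
$$

Thus $\|L-L_0\|_2^2\le\gamma$. Since $\|\theta_i\|_2^2\le\beta_i$, we obtain

$$
\mathbb E[L\theta_i]\le\min\{\|q_j\|_\infty\beta_i,\ \|q_j\|_2\sqrt{\beta_i}\}+\sqrt{\gamma\beta_i}.
$$

The right side is concave in $\beta_i$. Averaging over $i$ proves the lemma. ∎

We will bound $B_t$ through the following calculation. Given random sets $(Z_j)_{j\in I}$, add an independent benign session to each. The resulting sessions have density

$$
\psi(x)=\mathbb E_Z\prod_{j\in I}\frac{\mathbf 1\{Z_j\subseteq x_j\}}{p^{Z_j}}.
$$

For an independent copy $Z'$ of $Z$, integrating over $x$ gives

$$
\|\psi\|_2^2=\mathbb E\prod_{j\in I}\frac1{p^{Z_j\cap Z'_j}}
\le\mathbb E_Z\sum_{(S_j):\,S_j\subseteq Z_j}\frac{\Pr(S_j\subseteq Z'_j\text{ for all }j\in I)}{\prod_jp^{S_j}}. \tag{5}
$$

### A.3 Proof of Proposition 1

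Sample $P$ from (2). Add empty parts until there are $m$, and order them uniformly as $Z_1,\dots,Z_m$. Identity $j$ requests $Z_j$ together with an independent benign session. The union always completes a task.

Fix $I$ with $|I|=t$. The sum in (5) has at most $2^k$ terms. If $u\ge1$ of the sets $S_j$ are nonempty, then (2) and the random order bound the corresponding term by

$$
\frac{n^{u-1}}{\ell\,m(m-1)\cdots(m-u+1)}\le\frac{n^{t-1}}{m\ell}.
$$

The all-empty term equals one and obeys the same final bound. Thus $B_t\le Gn^{t-1}$ with $G=2^k/(m\ell)$.

Since $N\ge m^2n$, we have $\gamma\le(e-1)G$. By Lemma 1, each attack identity is denied with probability at most $(1+\sqrt{e-1})\sqrt{G\beta}\le3\sqrt{G\beta}$. A union bound over the $m$ identities proves the claim. ∎

### A.4 Shrinking the task

The next lemma is the minimal-fragment argument of Park and Pham [9], stopped early.

**Lemma 2 (Fragments).** *Let $Y$ be a random task with $\Pr(S\subseteq Y)\le A\,m^{|S|}p^S$ for every nonempty $S$. Let $K\ge1$, and let $J\ge0$ be the least integer with $k2^{-J}\le K$. Draw $16mJ$ benign sessions, independent of each other and of $Y$, and let $W$ be their union. There is a set $R\subseteq Y$, determined by $Y$ and these sessions, such that $|R|\le K$ always and*

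$$
\Pr(R\cup W\text{ completes a task})\ge1-2A\,2^{-K}.
$$

*Proof.* First consider one round. Let $\mathcal F$ be a family of sets of size at most $h$, and let $U$ be the union of $16m$ independent sessions. Then $U$ has independent coordinates, with rates $u_v$ satisfying

$$
\frac{u_v}{1-u_v}=(1-p_v)^{-16m}-1\ge16mp_v.
$$

For $F\in\mathcal F$, let $T(F,U)$ be a smallest set of the form $F'\setminus U$, where $F'\in\mathcal F$ and $F'\subseteq F\cup U$. Break ties by a fixed rule. This *fragment* is contained in $F$ and is disjoint from $U$. Let $\mathcal T(U)$ be the family of fragments of size greater than $h/2$. We claim that

$$
\mathbb E\sum_{T\in\mathcal T(U)}m^{|T|}p^T\le2^{-h}. \tag{6}
$$

For every set $Z$ containing a member of $\mathcal F$, fix one such member $\chi(Z)$. If $T=T(F,U)$ and $Z=U\cup T$, then $\chi(Z)\subseteq F\cup U$ and $\chi(Z)\setminus U\subseteq T$. Minimality forces $T\subseteq\chi(Z)$. Each $Z$ therefore arises from at most $2^h$ pairs $(U,T)$. For a pair with $|T|>h/2$,

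$$
\Pr(U=Z\setminus T)\,m^{|T|}p^T\le16^{-|T|}\Pr(U=Z)\le4^{-h}\Pr(U=Z).
$$

Summing over pairs proves (6).

Now divide the sessions into $J$ groups with unions $U_0,\dots,U_{J-1}$. Put $h_j=k2^{-j}$ and $\mathcal F_0=\mathcal H$. Let $\mathcal F_{j+1}$ consist of the fragments of $\mathcal F_j$ with respect to $U_j$ that have size at most $h_{j+1}$. By induction, every member of $\mathcal F_j$, together with $U_0,\dots,U_{j-1}$, completes a task. These families do not depend on $Y$.

Starting from $Y$, take successive fragments. If the fragment in some round $j$ has size greater than $h_{j+1}$, declare failure and set $R=\varnothing$. Otherwise let $R$ be the final set, which belongs to $\mathcal F_J$.

Failure in round $j$ requires $Y$ to contain a member of that round's family $\mathcal T(U_j)$. By independence and (6), this has probability at most $A2^{-h_j}$. Since $h_{J-1}>K$ when $J\ge1$, the total is at most $A\sum_{i\ge0}2^{-K2^i}\le2A2^{-K}$. ∎

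### A.5 Padding with bounded density

Put $r_v=p_v/2$, and let $\mu_r$ be the product law with these rates. A *thinning* of a set keeps each element independently with probability $1/3$. The following is a form of the thinning theorem [10, 12, 13]. We include a proof because our rates are nonuniform.

**Lemma 3 (Thinning).** *Suppose $\Pr(S\subseteq C)\le p^S$ for all $S$, and let $Z$ be a thinning of $C$. Then $\Pr(Z\in\mathcal U)\le\mu_r(\mathcal U)$ for every increasing family $\mathcal U$.*

*Proof.* Let $\mathcal D$ be the complement of $\mathcal U$, and write the multilinear extension of its indicator as

$$
f(x)=\sum_Sa_S\prod_{v\in S}(x_v-r_v).
$$

Then $a_\varnothing=\mu_r(\mathcal D)$, and Parseval's identity gives $\sum_Sa_S^2\prod_{v\in S}r_v(1-r_v)=\mu_r(\mathcal D)$.

Define a random point $\xi$ by

$$
\xi_v=\begin{cases}1,&v\in Z,\\ (3r_v-1)/2,&v\in C\setminus Z,\\ r_v,&v\notin C.\end{cases}
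$$

Given $C$, its coordinates are independent with means $r_v$. Their variances are $(1-r_v)^2/2$ on $C$ and zero elsewhere. Hence $\mathbb Ef(\xi)=\mu_r(\mathcal D)$ and

$$
\mathbb Ef(\xi)^2=\sum_Sa_S^2\Pr(S\subseteq C)\prod_{v\in S}\frac{(1-r_v)^2}{2}\le\mu_r(\mathcal D).
$$

If $Z\in\mathcal U$, then $f$ vanishes on all supersets of $Z$. By multilinearity it vanishes at every point whose coordinates in $Z$ equal one, so $f(\xi)=0$. Cauchy–Schwarz now gives $\mu_r(\mathcal D)^2\le\Pr(Z\in\mathcal D)\,\mu_r(\mathcal D)$, as required. ∎

Domination alone allows $Z$ to be padded into a typical session. That padding might encode $Z$ in the session, allowing a monitor to match it with the other attack sessions. The next lemma limits this effect.

**Lemma 4 (Padding).** *Suppose $\Lambda\ge1$ and $\Pr(S\subseteq C)\le\Lambda p^S$ for all nonempty $S$. Let $\pi$ be the law of a thinning $Z$ of $C$. For each $z$ in its support there is a probability law $Q(z,\cdot)$, supported on supersets of $z$, such that for every $x$,*

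$$
\sum_z\pi(z)Q(z,x)\le2\Lambda\mu(x),\qquad Q(z,x)\le2^{|z|+1}\frac{\mu(x)}{p^z}. \tag{7}
$$

*Proof.* Let $X\sim\mu$, and let $X'\sim\mu_r$ be independent of $Z$. Replacing $C$ by the empty set with probability $1-1/\Lambda$ gives a set that satisfies the hypothesis of Lemma 3. The union of two independent samples from $\mu_r$ has rates at most $p_v$. Applying Lemma 3 conditionally on $X'$ therefore gives

$$
\Pr(Z\cup X'\in\mathcal U)\le\Lambda\mu(\mathcal U)\qquad\text{for every increasing }\mathcal U. \tag{8}
$$

Build a network with one layer of nodes for the sets $z$ and another for the sessions $x$. Its edges are:

- from the source to $z$, with capacity $\pi(z)$;
- from $z$ to each $x\supseteq z$, with capacity $2\pi(z)\mu(x)/r^z$;
- from $x$ to the sink, with capacity $2\Lambda\mu(x)$.

A flow of value one, with the flow out of $z$ divided by $\pi(z)$, gives (7). By the max-flow min-cut theorem, it suffices to show that every cut has capacity at least one.

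Let $\mathcal A$ be the family of sets $z$ on the source side of a cut, and define the increasing function

$$
F(x)=\sum_{z\in\mathcal A,\ z\subseteq x}\frac{\pi(z)}{r^z}.
$$

Each $x$ contributes at least $2\mu(x)\min\{\Lambda,F(x)\}$ to the cut, whichever side it lies on. The cut thus has capacity at least

$$
1-\pi(\mathcal A)+2\,\mathbb E\min\{\Lambda,F(X)\}.
$$

For $z\subseteq x$ we have $\Pr(z\cup X'=x)=\mu_r(x)/r^z$. Therefore $\Pr(Z\in\mathcal A,\ Z\cup X'=x)=\mu_r(x)F(x)$. Splitting according to the value of $F$ and using (8),

$$
\begin{aligned}
\pi(\mathcal A)&\le\Pr\big(F(Z\cup X')\ge\Lambda\big)+\mathbb E\big[F(X')\mathbf 1\{F(X')<\Lambda\}\big]\\
&\le\Lambda\Pr\big(F(X)\ge\Lambda\big)+\mathbb E\min\{\Lambda,F(X')\}\\
&\le2\,\mathbb E\min\{\Lambda,F(X)\}.
\end{aligned}
$$

The last step uses Markov's inequality and the stochastic domination of $X'$ by $X$. Every cut therefore has capacity at least one. ∎

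### A.6 Proof of Theorem 2

Set

$$
K=3m\log_2n,\qquad s=\Big\lceil\frac\delta6\log_2n\Big\rceil,\qquad b=\Big\lceil\frac{19m}{\delta}\Big\rceil,
$$

and take $J$ as in Lemma 2. We have $3b\le60m/\delta$ and $J\le\log_2(2+k/(m\log_2n))$. Thus (3) gives $M\ge3b+16mJ$. Call $3b$ of the identities *carriers* and the others *fillers*.

**Step 1: fillers.** Sample $P$ from (2), and let $Y$ be its task. A nonempty set $S$ has at most $m^{|S|}$ partitions into at most $m$ parts. Using $\lambda\ge1/n$,

$$
\Pr(S\subseteq Y)\le\lambda^{-1}n^{m-1}m^{|S|}p^S\le n^m m^{|S|}p^S.
$$

The fillers request independent benign sessions, also independent of $P$. Denote their list by $w$. Apply Lemma 2 to $16mJ$ of them, with $A=n^m$. We obtain $R\subseteq Y$ with $|R|\le K$. Together with the fillers, $R$ completes a task except with probability $2n^{-2m}\le1/n$.

**Step 2: pieces.** Intersect each part of $P$ with $R$, and cut the result into chunks of size at most $s$. This needs at most $m+K/s\le b$ chunks. Add empty chunks until there are $b$, and order them uniformly as $C_1,\dots,C_b$. Split each chunk into three pieces by an independent uniform coloring of its items. Assign the resulting pieces $Z_1,\dots,Z_{3b}$ to the carriers.

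Conditioning on $w$ does not change the law of $P$. A nonempty set lies in at most one chunk, and every chunk lies in a part of $P$. Hence (2) gives

$$
\Pr(S\subseteq C_i\mid w)\le\frac{p^S}{b\ell}\qquad(S\ne\varnothing). \tag{9}
$$

Likewise, for any set $I'$ of $u\ge1$ carriers and any sets $S_j$,

$$
\Pr(S_j\subseteq Z_j\text{ for all }j\in I'\mid w)\le\ell^{-1}u!\,n^{u-1}\prod_{j\in I'}p^{S_j}. \tag{10}
$$

This is immediate if all $S_j$ are empty. Otherwise the event requires the nonempty $S_j$ to be disjoint and each to lie in a part of $P$. Merge those that lie in the same part. The result is a signature $\sigma\preceq P$ with at most $u$ parts and $p^\sigma=\prod_jp^{S_j}$. There are at most $u!$ ways to merge, so (10) follows from (2).

**Step 3: carriers.** Put $\Lambda=1/(b\ell)$, which is at least one because $\ell\le1/M$. Conditional on $w$, each piece is a thinning of a chunk satisfying (9). Lemma 4 supplies a kernel $Q_{w,j}$ for it. Given $w$ and all the pieces, carrier $j$ independently requests a session drawn from $Q_{w,j}(Z_j,\cdot)$.

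The carriers together request all of $R$. Thus the $M$ sessions complete a task with probability at least $1-1/n$. The construction uses neither the monitor nor $N$.

**Step 4: density bounds.** Let $q$ be the joint density of the attack sessions. A filler has marginal density one. By the first bound in (7), a carrier has marginal density at most $2\Lambda$. Therefore

$$
\sum_{j=1}^M\|q_j\|_\infty\le M+6b\Lambda\le7/\ell. \tag{11}
$$

Put $a=4\cdot8^s$, so that $a\le32n^{\delta/2}$. We claim that

$$
B_t\le\ell^{-1}t!\,a^tn^{t-1}. \tag{12}
$$

Fix a set $I$ of $t$ identities, and let $I'$ be its $u$ carriers. If $u=0$, then $q_I=1$. Otherwise let $q_{I'\mid w}$ be the conditional density of the carriers in $I'$. The fillers are independent samples from $\mu$, so $q_I$ is obtained by averaging $q_{I'\mid w}$ over the fillers outside $I$. Jensen's inequality gives

$$
\|q_I\|_2^2\le\mathbb E_w\|q_{I'\mid w}\|_2^2.
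$$

By the second bound in (7), $q_{I'\mid w}\le2^{(s+1)u}\psi$, where $\psi$ is the density in (5) for the conditional law of $(Z_j)_{j\in I'}$. The sum in (5) has at most $2^{su}$ terms. By (10), each is at most $\ell^{-1}u!\,n^{u-1}$. Hence

$$
\|q_{I'\mid w}\|_2^2\le4^{(s+1)u}\,2^{su}\,\ell^{-1}u!\,n^{u-1}=\ell^{-1}u!\,a^un^{u-1}.
$$

Since $u\le t$, this proves (12).

**Step 5: mixing.** Let

$$
\varepsilon=\frac{a^2M^4n}{N}\le\frac{2^{10}M^4n^{1+\delta}}N.
$$

We may assume $\varepsilon<1$, since otherwise (4) is trivial. Then $y=aM^2n/N\le1/4$. By (12), the quantity in Lemma 1 satisfies

$$
\gamma\le\frac a\ell\sum_{u\ge1}(u+1)y^u\le\frac{4ay}{\ell}=\frac{4\varepsilon}{\ell M^2}.
$$

Sum the bound of Lemma 1 over the attack identities and use (11). The probability that any of them is denied is at most

$$
\frac{7\beta}\ell+2\sqrt{\frac{\varepsilon\beta}{\ell}}\le\frac{8\beta}\ell+\varepsilon.
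$$

Adding the failure probability $1/n$ from Step 1 proves (4). ∎

### A.7 Proofs of the remaining statements

*Proof of Corollary 2.* Assign the items of $Y$ independently and uniformly to $m$ labels. Let $P$ be the partition into nonempty classes. For a signature with $t$ parts and union $S$,

$$
\Pr(\sigma\preceq P)\le\Pr(S\subseteq Y)\,m^{t-|S|}\le m^tp^\sigma.
$$

When $n\ge m$, the law of $P$ divided by $m$ is thus feasible for the dual of (1). Hence

$$
\lambda(m,n)\ge1/m, \tag{13}
$$

and Theorem 2 applies with $\ell=1/M$.

Consider the monitor that sees all sessions and denies a smallest set whose deletion leaves no completing group of at most $M$ sessions. Every $M$-identity attacker has zero SSR against it. Inequality (4) gives $0\ge1-8M\beta-1/4-1/4$, so $\beta\ge1/(16M)$. ∎

*Proof of Proposition 2(a).* Take a single task $V$ of size $k$, with every rate equal to $1/m$. The constant random set $Y=V$ satisfies the spread hypothesis of Corollary 2, so (13) holds.

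Put $x=k/(m\ln N)\ge1$ and $M_0=\lfloor(m/4)\log_2x\rfloor$. Block a request exactly when its release would let at most $M_0$ identities hold all of $V$. This rule is causal and has zero ASR against $M_0$ identities. It denies no benign user unless at most $M_0$ benign sessions cover $V$.

Since $(1-1/m)^m\ge1/4$, we have $(1-1/m)^{M_0}\ge x^{-1/2}$. A union bound shows that the probability of such a cover is at most

$$
N^{M_0}\exp(-kx^{-1/2})\le\exp\Big(m\ln N\big(\tfrac14\log_2x-\sqrt x\big)\Big)\le N^{-m\sqrt x/2}\le\frac1N.
$$

Here we used $\log_2x\le2\sqrt x$. ∎

*Proof of Proposition 2(b).* Let $\mathcal H$ consist of all $m$-subsets of $V$, and give every item rate $p$. Weight $1/m$ on each single-item signature shows that $m\lambda\le|V|p$.

Any $m$ distinct released items are held by at most $m$ identities. A secure monitor therefore releases at most $m-1$ distinct items in total. Every undenied user with a nonempty session must have requested one of those items. By the law of large numbers, the denial as $n\to\infty$ is at least

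$$
1-(1-p)^{|V|}-(m-1)p-o(1).
$$

Taking $|V|$ large and then $p$ small makes this at least $(1-\varepsilon)|V|p$ for all large $n$. ∎

*Proof of Proposition 3.* Every plan has a part with at least $k/m$ items. Giving weight one to every one-part signature consisting of $k/m$ items of a task is therefore feasible, at cost at most $d(kp)^{k/m}$. Giving weight one to every plan is also feasible, at cost at most $dn^{m-1}(kp)^k$. Since $kp\le\sqrt p$, these two covers give the upper bound.

For the lower bound, fix one partition of each task into $m$ equal parts, and give it dual weight $\phi(p)$. A signature $\sigma$ lies below at most one of these plans. If it does and has $t$ parts, then

$$
n^{t-1}p^\sigma\ge n^{t-1}p^{tk/m}\ge\phi(p).
$$

The last inequality holds because the middle expression is geometric in $t$ and is minimized over $1\le t\le m$ at an endpoint. The dual solution is feasible and has value $d\,\phi(p)$. ∎
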